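# Monotone facets for disconnecting graphs: sharp bounds on their depth

Claude

*Autonomous unpublished manuscript*

We study the polytope $P(G,c)$ that Oosten, Rutten and Spieksma associated with deleting vertices from a graph $G$ until no component has more than $c\ge2$ vertices. It has a variable $y_i$ for each vertex and a variable $x_{ij}$ for each pair of vertices. The depth of an inequality $a^Tx+b^Ty\le a_0$ is $1-a_0/\sum_ib_i$. We ask how small the depth of a facet, other than a variable bound, can be when $c$ is fixed and $G$ is arbitrary. For facets with $a=0$ the infimum is exactly $1/(2F_{c+2}-2)$, where $F_k$ is the $k$th Fibonacci number. For facets with $a\le0$ it is exactly $2^{-c}$. We also prove that, for arbitrary nonnegative deletion weights, the union of all optimal solutions weighs at most $2F_{c+2}-2$ times the optimum, and that this factor is best possible. For unit weights, a factor $2c$ follows from earlier work.

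*Keywords and Phrases:* component order connectivity, defect, facets, Fibonacci numbers, polyhedral combinatorics.

## 1 Introduction

Let $G=(V,E)$ be a graph and let $c$ be a positive integer. Call $T\subseteq V$ a *separator* if every component of $G-T$ has at most $c$ vertices. Oosten, Rutten and Spieksma (2007) use the name DG for the problem of finding a smallest separator. They introduce a polytope $P(G,c)$ for it, in which $y_i=1$ means that vertex $i$ is kept, and $x_{ij}=1$ means that $i$ and $j$ are placed together.

Most of the inequalities in their branch-and-cut algorithm have no positive $x$-coefficient. Such an inequality gives weights to the vertices and demands that a certain fraction of the total weight be deleted, unless some $x$-variables make up the difference. We call this fraction the *depth* of the inequality. For instance, at least one vertex must be deleted from any connected set of $c+1$ vertices, and this inequality has depth $1/(c+1)$. A valid inequality can be arbitrarily shallow. Our question is how shallow a facet can be.

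For $c=1$ the problem is that of finding a largest independent set, and the answer is classical. A nontrivial facet $b^Ty\le a_0$ of the independent set polytope has nonnegative *defect* $\sum_ib_i-2a_0$, so its depth is at least $1/2$ (see Lovász and Schrijver, 1991, and Lipták and Lovász, 2000). This fact is closely related to results of Erdős and Gallai (1961), Hajnal (1965), and Nemhauser and Trotter (1975). The constant $1/2$ is the same for $\{0,1\}$-coefficients as for arbitrary ones.

For $c\ge2$, the closest results come from work on preprocessing, where DG is known as *component order connectivity*. Kumar and Lokshtanov (2016) reduce an instance with optimum $k$ to at most $2ck$ vertices. Their argument also bounds the depth of facets with $a=0$ and $\{0,1\}$-coefficients from below by $1/(2c)$, as we explain in section 3.2. It relies on all vertices being equally expensive to delete. Drange, Dregi and van 't Hof (2016) and Casel *et al.* (2024) treat a weighted variant, but there the same weights also measure the size of a component. The coefficients of a facet act as deletion weights only.

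Classes of facets for DG and related problems are given by Borndörfer, Ferreira and Martin (1998), Ben-Ameur, Mohamed-Sidi and Neto (2015), and Andres *et al.* (2026). Dupont-Bouillard *et al.* (2025) describe the polytope in the $y$-variables when $c=2$ and $G$ is a tree. We know of no earlier bound on the depth that holds for $c\ge2$, all graphs and arbitrary vertex coefficients.

Our contribution has three parts. First, we bound the total weight of the vertices that occur in optimal separators, for arbitrary nonnegative weights. Second, we deduce that, variable bounds aside, a facet has depth at least $1/(2F_{c+2}-2)$ if it uses only $y$-variables, and at least $2^{-c}$ if it has no positive $x$-coefficient. Third, we show that both constants are best possible for every $c\ge2$. Weights therefore change the dependence on $c$ from linear to exponential. Section 2 contains the definitions and the main theorem, section 3 proves the bounds, section 4 constructs shallow facets, and section 5 concludes.

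## 2 The depth of a facet of $P(G,c)$

Throughout, $c\ge2$. The polytope $P(G,c)$ is the convex hull of all $\{0,1\}$-vectors $(x,y)$ such that $x$ describes a partition of $V$ into classes of at most $c$ vertices (with $x_{ij}=1$ iff $i$ and $j$ are in the same class), and

$$y_i+y_j-x_{ij}\le1\qquad\text{for all }\{i,j\}\in E.$$

It is full-dimensional, since the origin and the unit vectors belong to it. For $S\subseteq V$ we write $b(S)=\sum_{i\in S}b_i$, and $N(S)$ for the set of vertices outside $S$ with a neighbor in $S$. The Fibonacci numbers are given by $F_0=0$, $F_1=1$ and $F_k=F_{k-1}+F_{k-2}$. We put

$$\gamma_c:=2F_{c+2}-2.$$

Call a facet $a^Tx+b^Ty\le a_0$ of $P(G,c)$ *monotone* if $a\le0$ and it is not defined by one of the bounds $x_{ij}\ge0$, $y_i\ge0$, $y_i\le1$. A monotone facet with $a=0$ is a *$y$-facet*. Lemma 1 below shows that a monotone facet has $b(V)>0$. Its *depth* is

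$$\delta:=1-\frac{a_0}{b(V)}.$$

Thus the facet cuts off the point with $x=0$ and all $y_i=1-\varepsilon$ precisely when $\varepsilon<\delta$.

The connectivity, clique, capclique, generalized cover, star, $K_{1,2}$ and four-cycle inequalities of Oosten *et al.* (2007) all have $a\le0$. When they define facets, their depth is at least $1/(c+1)$. Other facets can be far shallower.

**THEOREM 1.** *Let $c\ge2$ be an integer, and let $G$ range over all graphs.*

*(i) The infimum of the depths of the monotone facets of $P(G,c)$ equals $2^{-c}$.*

*(ii) The infimum of the depths of the $y$-facets of $P(G,c)$ equals $1/\gamma_c$.*

Table 1 compares these constants with $c+1$ and $2c$.

Table 1. Reciprocals of the depth bounds.

| $c$ | 2 | 3 | 4 | 5 | 10 | 15 |
|---|---|---|---|---|---|---|
| $c+1$ | 3 | 4 | 5 | 6 | 11 | 16 |
| $2c$ | 4 | 6 | 8 | 10 | 20 | 30 |
| $\gamma_c$ | 4 | 8 | 14 | 24 | 286 | 3192 |
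| $2^c$ | 4 | 8 | 16 | 32 | 1024 | 32768 |

We first translate facets into optimization problems. Let weights $b_i\ge0$ on the vertices and penalties $w_{ij}\ge0$ on the pairs be given, and write $w(S)=\sum_{\{i,j\}\subseteq S}w_{ij}$. The *cost* of a separator $T$ is

$$b(T)+\sum_Cw(C),$$

where $C$ runs over the components of $G-T$. We denote the minimum cost by $\beta$, and call a separator of cost $\beta$ *optimal*.

A separator $T$ gives a point $\chi(T)\in P(G,c)$. Its $y$-part is the incidence vector of $V\setminus T$, and its classes are the components of $G-T$ and the singletons of $T$. At this point, $b^Ty-w^Tx$ equals $b(V)$ minus the cost of $T$. Conversely, for every $\{0,1\}$-point of $P(G,c)$ the set $T=\{i\mid y_i=0\}$ is a separator, and each component of $G-T$ lies within a class. The value at that point is therefore at most the value at $\chi(T)$. Hence

$$\max\{b^Ty-w^Tx\mid(x,y)\in P(G,c)\}=b(V)-\beta.\tag{1}$$

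**LEMMA 1.** *Let $a^Tx+b^Ty\le a_0$ define a monotone facet of $P(G,c)$. Then $b\ge0$ and $b\ne0$. With weights $b$ and penalties $w=-a$, every vertex lies in an optimal separator, and the depth equals $\beta/b(V)$.*

PROOF. Fix $v\in V$. The facet is defined neither by $y_v\ge0$ nor by $y_v\le1$. It therefore contains a $\{0,1\}$-point with $y_v=1$ and one with $y_v=0$. Changing $y_v$ to $0$ in the first point preserves feasibility, so $b_v\ge0$. The second point attains the maximum in (1), so it gives an optimal separator containing $v$. By (1), $a_0=b(V)-\beta$. Finally, if $b=0$, then the inequality is a nonnegative combination of the bounds $x_{ij}\ge0$, and so defines the same facet as one of them. This has been excluded. □

## 3 Lower bounds on the depth

By Lemma 1, it suffices to bound the weight of the union of all optimal separators.

**THEOREM 2.** *Let $G$ be a graph with weights $b\ge0$ and penalties $w\ge0$, and let $c\ge2$. Let $D$ be the set of vertices lying in all optimal separators, and let $U$ be the set of vertices lying in some but not all of them.*

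*(i) We have $b(U)\le2^c\,(\beta-b(D))$.*

*(ii) If $w=0$, then $b(U)\le\gamma_c\,(\beta-b(D))$.*

We add optimal separators one at a time and follow their union and intersection, as Hajnal (1965) did for largest independent sets. For $c\ge2$, a vertex that has entered the union can help further vertices to enter at later steps. We account for this with a potential function.

### 3.1 Adding one optimal separator

Consider a nonempty family of optimal separators, and define $D$ and $U$ with respect to this family. The components of $G-(D\cup U)$ are called *cells*. A cell $K$ has at most $c$ vertices, and $N(K)\subseteq D\cup U$. Put

$$\sigma(K):=b(N(K)\cap U),\qquad\mu(K):=\max\{b_v\mid v\in N(K)\cap U\},$$

where the maximum over the empty set is $0$. Clearly $\mu(K)\le\sigma(K)$.

Now add an optimal separator $T$ to the family, and mark the new objects by primes. Let $A:=D\setminus T$, and let $X_K:=T\cap K$ for each cell $K$. Then

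$$D'=D\setminus A,\qquad U'=U\cup A\cup\bigcup_KX_K.$$

A cell with $X_K=\emptyset$ remains a cell. If $X_K\ne\emptyset$, we say that $K$ is *hit*. It is then replaced by its *children*, the components $K_1,\dots,K_r$ of $G[K\setminus X_K]$, numbered so that $K_1$ is a largest one. Possibly $r=0$. A vertex $v\in A$ lies in one component of $G-T$ together with all new cells adjacent to it. Therefore

$$\text{the new cells adjacent to any }v\in A\text{ have at most }c-1\text{ vertices in total.}\tag{2}$$

For a cell $K$ that is hit, let $\Delta_K:=w(K)-\sum_iw(K_i)\ge0$. If $w=0$ and $r\ge1$, put

$$z_K:=\min\bigl\{\sigma(K),\ \sigma(K)-b(N(K_1)\cap U)+(|K|-|K_1|)\,\mu(K)\bigr\}.\tag{3}$$

In all other cases put $z_K:=\sigma(K)+\Delta_K$. Finally, let $e_K:=\max\{0,\ b(X_K)-z_K\}$.

**LEMMA 2.** *The sum of $e_K$ over all cells that are hit is at most $b(A)$.*

PROOF. Start with the separator $S=T\cup A$, whose cost is at most $\beta+b(A)$. We treat the cells with $e_K>0$ one after another. To treat $K$, we remove $X_K$ from $S$ and add some vertices of $U$. Thus $D\subseteq S$ at all times, and $S\cap K=X_K$ as long as $K$ is untreated. We show that the additions can be chosen so that $S$ remains a separator and its cost falls by at least $b(X_K)-z_K=e_K$. As the cost cannot fall below $\beta$, this proves the lemma.

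One choice is to add all of $N(K)\cap U$. Then $K$ becomes a component, and every other component lies within an old one. The penalties inside each $K_i$ were already being paid. So the cost changes by at most $\sigma(K)+\Delta_K-b(X_K)$.

When $w=0$ and $r\ge1$ there is a second choice. Let $B:=N(K_1)\cap U$ and $d:=|K|-|K_1|$. Add all of $(N(K)\cap U)\setminus B$, and add $d$ vertices of $B\setminus S$, or all of $B\setminus S$ if it has fewer than $d$ vertices. The added weight is at most the second term in (3).

It remains to check that the second choice gives a separator. Only the component containing $K$ can have grown. If $|B\setminus S|<d$, that component is $K$ itself. Otherwise, let $C$ be the old component containing $K_1$. It contains $B\setminus S$, and hence every neighbor of $K$ that is still kept. The new component therefore lies in $C\cup K$, which has at most $c+d$ vertices. It misses the $d$ vertices of $C$ that were just deleted, so it has at most $c$ vertices. □

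### 3.2 Two potential functions

We use the following elementary fact. If $g_0=0$ and the increments $g_{t+1}-g_t$ are nonnegative and nondecreasing, then $g_s+g_t\le g_{s+t}$, and $g_t/t$ is nondecreasing for $t\ge1$.

PROOF OF THEOREM 2(i). Let $g_s:=2^s-1$ and

$$\Psi:=b(U)+\sum_Kg_{|K|}\,\sigma(K).$$

We prove by induction on the size of the family that

$$\Psi\le2^c\Bigl(\beta-b(D)-\sum_Kw(K)\Bigr).\tag{4}$$

For a family with one member, both sides are $0$. When $T$ is added, the right-hand side grows by $2^c(b(A)+\sum\Delta_K)$.

A new cell $K'$ contained in the old cell $K$ satisfies

$$\sigma'(K')\le\sigma(K)+b(X_K)+b(A\cap N(K')).$$

Substitute this into $\Psi'$. By (2), the terms involving $A$, including the term $b(A)$ in $b(U')$, add up to at most $(1+g_{c-1})b(A)=2^{c-1}b(A)$. Apart from these terms, a cell that is not hit contributes as before. A cell $K$ of size $s$ that is hit contributes, together with $b(X_K)$, at most

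$$b(X_K)+g_{s-1}\bigl(\sigma(K)+b(X_K)\bigr)\le g_s\,\sigma(K)+2^{c-1}(\Delta_K+e_K).$$

Here we used $b(X_K)\le\sigma(K)+\Delta_K+e_K$. By Lemma 2, $\Psi'-\Psi\le2^cb(A)+2^{c-1}\sum\Delta_K$. This proves (4), which we apply to the family of all optimal separators. □

For part (ii), let $\alpha_s:=F_{s+2}-1$. Then $\alpha_0=0$, $\alpha_1=1$, and $\alpha_s=1+\alpha_{s-1}+\alpha_{s-2}$ for $s\ge2$. For a cell $K$ of size $s$ define

$$\Phi(K):=\alpha_s\,\sigma(K)+\alpha_{s-1}\,\mu(K).$$

**LEMMA 3.** *Let $w=0$, and let $K$ be a cell that is hit, with children of sizes $s_1,\dots,s_r$. If $0\le\xi\le z_K$, then*

$$\xi+\sum_{i=1}^r\Bigl[\alpha_{s_i}\bigl(b(N(K_i)\cap U)+\xi\bigr)+\alpha_{s_i-1}\,\sigma(K)\Bigr]\le\Phi(K).\tag{5}$$

PROOF. Write $s=|K|$, $\sigma=\sigma(K)$ and $\mu=\mu(K)$. We have $\xi\le\sigma$, which settles the case $r=0$. For $r\ge1$ we have $\sum s_i\le s-1$ and, by (3),

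$$b(N(K_i)\cap U)+\xi\le2\sigma\quad\text{for all }i,\qquad b(N(K_1)\cap U)+\xi\le\sigma+(s-s_1)\mu.$$

There are three cases.

CASE 1. $s_1=s-1$. Then $r=1$, and the left-hand side of (5) is at most

$$\sigma+\alpha_{s-1}(\sigma+\mu)+\alpha_{s-2}\sigma=\Phi(K).$$

CASE 2. $s_1=s-2$. Then $s\ge3$. There is at most one further child; it is a single vertex and contributes at most $2\sigma$. So the left-hand side is at most

$$3\sigma+\alpha_{s-2}(\sigma+2\mu)+\alpha_{s-3}\sigma=(\alpha_{s-1}+2)\sigma+2\alpha_{s-2}\mu.$$

Subtracting this from $\Phi(K)$ and using $\mu\le\sigma$, we obtain

$$(F_s-2)\sigma-(F_{s-2}-1)\mu\ge(F_{s-1}-1)\sigma\ge0.$$

CASE 3. $s_1\le s-3$. Then $s\ge4$. A child of size $t$ contributes at most $(2\alpha_t+\alpha_{t-1})\sigma=f_t\sigma$, where $f_t:=F_{t+4}-3$. Since $f_t/t$ is nondecreasing, it suffices to verify

$$\frac{s-1}{s-3}\,(F_{s+1}-3)\le\alpha_s-1=F_{s+2}-2.$$

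For $s=4,5,6$ this reads $6\le6$, $10\le11$ and $50/3\le19$. For $s\ge7$ it follows from $(s-1)/(s-3)\le3/2\le F_{s+2}/F_{s+1}$. □

PROOF OF THEOREM 2(ii). Now let $\Psi:=b(U)+\sum_K\Phi(K)$. For a family with one member, $\Psi=0=\beta-b(D)$. It therefore suffices to show that adding $T$ increases $\Psi$ by at most $\gamma_c\,b(A)$.

For a cell $K$ that is not hit, $\sigma$ and $\mu$ each grow by at most $b(A\cap N(K))$. For a cell $K$ that is hit, put $\xi:=b(X_K)-e_K$, so that $0\le\xi\le z_K\le\sigma(K)$. Its children satisfy

$$\begin{aligned}\sigma'(K_i)&\le b(N(K_i)\cap U)+\xi+e_K+b(A\cap N(K_i)),\\ \mu'(K_i)&\le\sigma(K)+e_K+b(A\cap N(K_i)).\end{aligned}$$

Substitute these bounds, and $b(X_K)=\xi+e_K$, into $\Psi'$. Let $h_s:=F_{s+3}-2$, so that $h_0=0$ and $h_s=\alpha_s+\alpha_{s-1}$ for $s\ge1$. By (2) and the superadditivity of $h$, the terms involving $A$ add up to at most $(1+h_{c-1})b(A)$. The children of a cell also have at most $c-1$ vertices in total, so the terms involving $e_K$ add up to at most $(1+h_{c-1})e_K$. By Lemma 3, all remaining terms add up to at most $\Psi$. Lemma 2 now gives

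$$\Psi'-\Psi\le2(1+h_{c-1})\,b(A)=\gamma_c\,b(A).\qquad\square$$

**COROLLARY 1.** *For every graph $G$ and every $c\ge2$, each monotone facet of $P(G,c)$ has depth at least $2^{-c}$, and each $y$-facet has depth at least $1/\gamma_c$.*

PROOF. By Lemma 1, $V=D\cup U$. Theorem 2 gives $b(V)\le2^c\beta$, and $b(V)\le\gamma_c\beta$ if $a=0$. □

For comparison, we derive the bound for $\{0,1\}$-coefficients from Kumar and Lokshtanov (2016). Let $T$ be a nonempty separator with $|V|\ge2c|T|$, such that every component of $G-T$ has a neighbor in $T$. Their Weighted Expansion Lemma gives a nonempty set $X\subseteq T$ and a union $Y$ of components of $G-T$ with $N(Y)\subseteq X$. Moreover, $X\cup Y$ contains $|X|$ disjoint connected sets of at least $c+1$ vertices, one of which has at least $2c$ vertices. Trim these to connected sets of exactly $c+1$ vertices. A smallest separator meets each trimmed set, and has at most $|X|$ vertices in $X\cup Y$, since these could be replaced by $X$. So a vertex that was trimmed off lies in no smallest separator. Applied to the subgraph induced by the support of a $y$-facet with $\{0,1\}$-coefficients, this shows, by Lemma 1, that its depth exceeds $1/(2c)$.

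## 4 Shallow facets of $P(G,c)$

We start from a small graph $H$ whose optimum is $1$ and whose total weight is $\gamma_c$ or $2^c$. We take many copies of $H$ and attach a device whose weight per copy is negligible. The device makes every vertex of every copy occur in some optimal separator.

In this section an *instance* is a graph with positive vertex weights and a set of *forbidden pairs*. A separator is *admissible* if no component that it leaves contains a forbidden pair. It is *optimal* if it has minimum weight among the admissible separators. This agrees with section 2 if forbidden pairs get penalty $b(V)+1$ and all other pairs get penalty $0$. A vertex is *deletable* if it lies in some optimal separator, and *forced* if it lies in all of them.

### 4.1 A selection construction

Let $I$ be an instance with vertex set $V$ and optimum $\beta$. The construction takes the following data:

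- an integer $q\ge2$ and sizes $\ell_1,\dots,\ell_q\in\{1,\dots,c\}$;
- a finite nonempty set of *tasks*;
- for each task $t$ and each $i\in\{1,\dots,q\}$, a possibly empty set $Z_{t,i}\subseteq V$ that is contained in some optimal separator of $I$.

For an integer $p\ge3$ we build an instance $I'$. Take a copy $I_u$ of $I$ for each $u\in\{1,\dots,p\}^q$. For each task $t$, each $i\in\{1,\dots,q\}$ and each $k\in\{1,\dots,p\}$, add a *switch* $(t,i,k)$. It consists of two disjoint cliques with no edges between them: a *lock* with $c$ vertices and a *probe* with $\ell_i$ vertices. The further edges are as follows.

1. Every vertex of the probe of $(t,i,k)$ is joined to every vertex of $Z_{t,i}$ in every copy $I_u$ with $u_i=k$.
2. Two distinct switches $(t,i,k)$ and $(t',i',k')$ are completely joined, unless $t=t'$ and $i\ne i'$.

We also allow new forbidden pairs, each consisting of a probe vertex and a vertex of a copy.

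The *selection* $(t,u)$ consists of the $q$ switches $(t,i,u_i)$. In the copy $I_{u'}$ it *requires* the union of the sets $Z_{t,i}$ over all $i$ with $u'_i=u_i$. In each copy, take an admissible separator of minimum weight among those containing the required set. Let $p^q\beta+\pi_t$ be the total weight of these separators. By symmetry, $\pi_t$ does not depend on $u$. If $u'$ agrees with $u$ in at most one coordinate, then the separator taken in $I_{u'}$ has weight $\beta$. Hence

$$0\le\pi_t<\omega:=q^2p^{q-2}\,b(V).$$

Give each probe vertex weight $\omega$. With $\Lambda:=(qc+1)\omega$, give each lock vertex of task $t$ weight $\Lambda+\pi_t/(qc)$.

A *standard separator* for $(t,u)$ consists of all switches outside the selection, together with separators in the copies chosen as above. It is admissible, because each lock and each probe of the selection is left as a component. Call a separator of $I'$ *clean* if, whenever it is disjoint from a probe, it contains all neighbors of that probe in the copies. This condition holds automatically for probes with $c$ vertices.

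**LEMMA 4.** *Suppose that $I'$ has a clean optimal separator.*

*(i) Every standard separator is optimal. The optimum of $I'$ is at most $p^q\beta+O(p^{q-1})$, where the implied constant does not depend on $p$.*

*(ii) All switch vertices, and all copies of deletable vertices of $I$, are deletable in $I'$.*

*(iii) If $I$ has no forced vertex, then neither has $I'$.*

PROOF. Let $W$ be the total weight of all switches. They have $O(p)$ vertices, each of weight $O(p^{q-2})$, so $W=O(p^{q-1})$. Put $W^*:=qc\Lambda+\omega\sum_i\ell_i$. The selection $(t,u)$ has weight $W^*+\pi_t$. So every standard separator has weight $W-W^*+p^q\beta$.

Let $T$ be a clean optimal separator. Its restriction to each copy is admissible there, and so has weight at least $\beta$. Hence the switch vertices kept by $T$ weigh at least $W^*$. We claim that they form a selection.

The switches with second index $i$ form *class $i$*. The lock vertices of a class form a clique, and so do its probe vertices. Thus at most $c$ of each kind are kept. If fewer than $qc$ lock vertices were kept in total, the kept weight would be less than

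$$(qc-1)\Lambda+\omega+qc\,\omega=qc\Lambda<W^*.$$

So exactly $c$ lock vertices are kept in each class, and they form a component. A probe vertex of class $i$ can then be kept only if all these $c$ lock vertices belong to its own switch. In particular, at most $\ell_i$ probe vertices of class $i$ are kept.

The kept lock vertices weigh less than $qc\Lambda+\omega$. To reach $W^*$, exactly $\ell_i$ probe vertices must therefore be kept in each class $i$. So in each class one complete switch is kept, and nothing else. These $q$ switches have the same task, since their locks are components. This proves the claim.

Let $(t,u)$ be the selection that is kept. As $T$ is clean, it contains the required set in every copy. Its weight is therefore at least $(W-W^*-\pi_t)+(p^q\beta+\pi_t)$, which proves (i).

Every switch belongs to some selection, and lies outside some other selection. Moreover, if $u$ differs from $u'$ in every coordinate, then $(t,u)$ requires nothing in $I_{u'}$. A standard separator may then use any optimal separator of $I$ in that copy. Statements (ii) and (iii) follow. □

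### 4.2 Making all vertices deletable

An *arm* is a weighted graph on vertices $v_1,\dots,v_c$. We use two types, and fix one of them for the whole construction.

- The *clique arm* is complete. Vertex $v_1$ has weight $1$, and $v_j$ has weight $2^{j-2}$ for $j\ge2$.
- The *path arm* has the edges $\{v_j,v_{j+2}\}$ for $1\le j\le c-2$, and the edge $\{v_{c-1},v_c\}$. Vertex $v_j$ has weight $F_j$.

For $c=6$, the path arm is $v_1v_3v_5v_6v_4v_2$, with weights $1,2,5,8,3,1$.

For $2\le j\le c$ let $L_j:=\{v_j,\dots,v_c\}$. This set is connected. Its set of neighbors in the arm is denoted by $B_j$. In the clique arm, $B_j=\{v_1,\dots,v_{j-1}\}$. In the path arm, $B_2=\{v_1\}$ and $B_j=\{v_{j-2},v_{j-1}\}$ for $j\ge3$. For both types,

$$b(B_j)=b_{v_j}\le b_v\qquad\text{for all }v\in L_j.\tag{6}$$

Let $H$ consist of two arms and an edge joining their vertices $v_1$. Its total weight is $2^c$ for clique arms, and $2(F_1+\dots+F_c)=\gamma_c$ for path arms. Its optimum is $1$, attained by deleting either vertex $v_1$.

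Consider an instance with $N\ge1$ designated disjoint induced copies of $H$, and let $1\le j\le c$. Call the vertices $v_k$ with $k>j$ of the $2N$ arms *late*, and all other vertices of the instance *early*. We speak of a *$j$-instance* if the following hold.

(A) A late vertex has no neighbor outside its arm and lies in no forbidden pair. No forbidden pair lies within an arm. In the case of path arms there are no forbidden pairs at all.

(B) Every early vertex is deletable, and no vertex is forced.

A $j$-instance is *saturated* if it also has the following property.

(C) Any two early vertices lie in a common optimal separator, and so do all early vertices of any one arm.

The *rate* of a $j$-instance is its optimum divided by $N$. The graph $H$ is a $1$-instance of rate $1$.

When we apply section 4.1, we designate all $p^qN$ resulting copies of $H$. Whenever Lemma 4 applies, the rate then grows by less than any prescribed $\varepsilon>0$, provided that $p$ is large enough.

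**LEMMA 5.** *If there is a $j$-instance of rate $\rho$, then for every $\varepsilon>0$ there is a saturated $j$-instance of rate less than $\rho+\varepsilon$.*

PROOF. Use a single task $t$. Let $Z_{t,1},\dots,Z_{t,q}$ be the singletons of all early vertices, and let all $\ell_i=c$. Add no forbidden pairs. Every separator is clean, so Lemma 4 applies and gives (B). Property (A) is preserved, because probes are attached to early vertices only.

A standard separator for $(t,u)$ contains all early vertices of $I_u$. It remains to consider two early vertices that are not in a common copy. Since $p\ge3$, we can choose $u$ so that it differs in every coordinate from the indices of the copies containing them, and so that $(t,u)$ avoids the switches containing them. Then $(t,u)$ requires nothing in those copies. Hence some standard separator for $(t,u)$ contains both vertices. □

**LEMMA 6.** *Let $2\le j\le c$. If there is a saturated $(j-1)$-instance $I$ of rate $\rho$, then for every $\varepsilon>0$ there is a $j$-instance of rate less than $\rho+\varepsilon$.*

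PROOF. The tasks are the arms of $I$. For an arm $t$, the symbols $v_k$, $L_j$ and $B_j$ refer to that arm. The first one or two classes have *special* probes.

- For clique arms, let $Z_{t,1}=B_j$ and $\ell_1=1$. The single probe vertex of $(t,1,k)$ forms a forbidden pair with the vertex $v_j$ of each arm to which it is attached.
- For path arms, let $Z_{t,1}=\{v_{j-1}\}$ and $\ell_1=j-1$. If $j\ge3$, also let $Z_{t,2}=\{v_{j-2}\}$ and $\ell_2=c-1$.

Let $Y_t:=N(B_j)\setminus L_j$, with neighbors taken in $I$. By (A), all vertices of $Y_t$ are early. Let the remaining sets $Z_{t,i}$ be the singletons of $Y_t$, followed by enough empty sets to give all tasks the same $q\ge2$. Their probes have size $c$. By (B) and (C), each $Z_{t,i}$ lies in an optimal separator of $I$, as the construction demands.

We first show that $I'$ has a clean optimal separator. In $I'$, each set $L_j$ still has $B_j$ as its set of neighbors. If an optimal separator meets some $L_j$, remove its vertices in $L_j$ and add $B_j$. The result is admissible, and by (6) it is not heavier. So there is an optimal separator $T$ that avoids $L_j$ in every arm.

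Suppose that $T$ keeps an entire special probe and one of its neighbors in an arm. For clique arms, the probe and $v_j$ then lie in one component, which is forbidden. For path arms, there are two possibilities. The first probe, $v_{j-1}$ and $L_j$ form a connected set of

$$(j-1)+1+(c-j+1)=c+1$$

vertices. The second probe, $v_{j-2}$ and $v_j$ also form a connected set of $c+1$ vertices. Neither set can be kept. Thus $T$ is clean, and Lemma 4 applies.

Next we show that the vertex $v_j$ of arm $t$ in copy $I_u$ is deletable. Take a standard separator for $(t,u)$. In $I_u$ it contains $B_j\cup Y_t$. It avoids $L_j$ there, because it is optimal and the weights are positive. In this one arm, replace $B_j$ by $v_j$. By (6) the weight does not change.

After the replacement, the only kept neighbors of $B_j$ lie in $L_j$ or in the special probes of the selection. All neighbors of these probes outside this set $B_j$ are still deleted. The components that have changed are therefore as follows.

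- For clique arms there is one. It consists of the probe vertex and the arm without $v_j$. It has $c$ vertices and contains no forbidden pair.
- For path arms, one consists of the first probe, $v_{j-1}$ and $L_j\setminus\{v_j\}$. If $j\ge3$, another consists of the second probe and $v_{j-2}$. Each has $c$ vertices. They are not adjacent, because $v_j$ is the only neighbor of $v_{j-2}$ among $v_{j-1},\dots,v_c$.

So the new separator is admissible and optimal, and $v_j$ is deletable. Together with Lemma 4(ii) and (iii), this gives (B). No new edge or forbidden pair involves a vertex $v_k$ with $k>j$, and no new forbidden pair lies within an arm. So (A) holds as well. □

### 4.3 From instances to facets

A facet of the projection of $P(G,c)$ onto the $y$-variables need not be a facet of $P(G,c)$. For example, $y_1+y_2+y_3\le2$ is tight at only three vertices of the six-dimensional polytope $P(K_3,2)$. (This example also shows that Lemma 3(v) of Oosten *et al.*, 2007, needs an additional hypothesis. We do not use that lemma.) Property (C) lets us obtain facets of $P(G,c)$ itself.

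PROOF OF THEOREM 1. The lower bounds are Corollary 1. For the upper bounds, use clique arms and $\gamma:=2^c$ in part (i), and path arms and $\gamma:=\gamma_c$ in part (ii).

Let $\varepsilon>0$. Starting from $H$, apply Lemmas 5 and 6 alternately to obtain a saturated $c$-instance of rate less than $1+\varepsilon$. Let $G=(V,E)$ be its graph, $b$ its weights and $\beta$ its optimum. Let $w$ equal $b(V)+1$ on the forbidden pairs and $0$ elsewhere. Every vertex is now early. Since $b(V)\ge\gamma N$,

$$\frac{\beta}{b(V)}<\frac{1+\varepsilon}{\gamma}.\tag{7}$$

By (1) and linear programming duality, there are facet-defining inequalities $(a^k)^Tx+(b^k)^Ty\le a_0^k$ of $P(G,c)$ and multipliers $\lambda_k>0$ such that

$$(-w,\ b,\ b(V)-\beta)=\sum_k\lambda_k\,(a^k,\ b^k,\ a_0^k).\tag{8}$$

Each of these inequalities is tight at $\chi(T)$ for every optimal separator $T$.

Consider two distinct vertices $i$ and $j$. By (C), some optimal separator $T$ contains both, so they are singleton classes in $\chi(T)$. Since $c\ge2$, changing $x_{ij}$ to $1$ gives another point of $P(G,c)$. Hence $a^k_{ij}\le0$ for all $k$. For path arms we have $w=0$, and then (8) forces $a^k=0$ for all $k$.

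By (B), none of the inequalities is a bound $y_v\le1$ or $y_v\ge0$. The bounds $x_{ij}\ge0$ have $b^k=0$ and $a_0^k=0$. All other inequalities in (8) define monotone facets, and for path arms these are $y$-facets. Let $\delta_k$ denote their depths. Summing over these facets only, (8) gives

$$b(V)=\sum_k\lambda_k\,b^k(V),\qquad\beta=\sum_k\lambda_k\,b^k(V)\,\delta_k.$$

Thus $\beta/b(V)$ is a weighted average of the $\delta_k$. By (7), one of them is less than $(1+\varepsilon)/\gamma$. □

**COROLLARY 2.** *For every $c\ge2$, both constants in Theorem 2 are best possible. In particular, $\gamma_c$ is the smallest number $\gamma$ such that, for all graphs and all nonnegative vertex weights, the union of the minimum-weight separators weighs at most $\gamma$ times the minimum.*

PROOF. Theorem 2(ii) gives $b(D\cup U)\le\gamma_c\beta$. The instances in (7) have $D=\emptyset$ and $U=V$, and those with path arms have $w=0$. □

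Let $Q(G,c)$ be the projection of $P(G,c)$ onto the $y$-variables. Up to complementing the variables, this is the polytope studied by Ben-Ameur *et al.* (2015).

**COROLLARY 3.** *Let $c\ge2$. Over all graphs $G$, the infimum of the depths of the facets of $Q(G,c)$, other than the variable bounds, equals $1/\gamma_c$.*

PROOF. The proof of Lemma 1 applies to such a facet with $w=0$, so Theorem 2(ii) gives the lower bound. A $y$-facet of $P(G,c)$ projects onto a face of $Q(G,c)$ of dimension $|V|-1$, defined by the same inequality. Now apply Theorem 1(ii). □

## 5 Conclusions and summary

For every capacity $c\ge2$, we have determined how shallow a monotone facet of $P(G,c)$ can be. The infimum of the depth is $2^{-c}$, and it is $1/(2F_{c+2}-2)$ for facets in the $y$-variables alone. Thus general coefficients give shallower $y$-facets than $\{0,1\}$-coefficients as soon as $c\ge3$. Negative $x$-coefficients give still shallower facets as soon as $c\ge4$.

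The results also bear on preprocessing. With arbitrary deletion weights, a vertex set containing all optimal separators may have to weigh almost $2F_{c+2}-2$ times the optimum, whereas a factor $2c$ suffices for unit weights. Theorem 2 shows that a set within the Fibonacci factor always exists, but it gives no efficient method to find one.

Two questions remain. The graphs of section 4 are very large and have large degrees, and it would be useful to know the least depth for graphs of given order or bounded degree. Also, our results do not cover facets with a positive $x$-coefficient, such as the arrow inequalities. Some facets of that kind have $b=0$, so they call for a different measure of depth.
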